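# A resolution limit for k-means clustering of contaminated samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Milhaud, Pommeret, Salhi and Vandekerkhove cluster contaminated populations by their unknown component, at the price of fitting every pair of samples. We ask how far this can be replaced by turning each sample separately into $M$ numbers and running k-means. We consider samples of size $n$ on $d\ge4$ categories, with random backgrounds and proportions having bounded densities and the proportions bounded away from zero. There is a fixed number of equally frequent sources, and the k-means criterion is taken in the limit of many populations. For every feature map, even with $n=\infty$, there are sources at distance of order $1/M$ on which k-means misclassifies a fixed fraction of the populations. Conversely, in a small ball where the background density is bounded below, we construct features for which the k-means optimum separates all sources at distance of order $1/M+1/\sqrt n$. This order is optimal. Matching the $n^{-1/2}$ resolution of the pairwise statistic therefore takes of the order of $\sqrt n$ features, whereas $d-1$ suffice when the proportions are known.

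**Keywords:** Contamination Model, Clustering, Lower Bound, Velocity Averaging.

## 1 Introduction

Consider $K$ populations with distributions

$$L_i=(1-p_i)G_i+p_iF_i,\qquad i=1,\dots,K. \tag{1}$$

The background $G_i$ is known, while the proportion $p_i$ and the source $F_i$ are not. The task is to group the populations that share a source. Milhaud et al. (2023) solve it with the KCMC algorithm, which computes the two-sample statistic of Milhaud et al. (2024) for all $K(K-1)/2$ pairs.

The obvious improvement would be to process each sample once and pass the resulting vectors to k-means. Milhaud et al. (2023, Section 6.3) try this under the name KMBD. They decontaminate each sample with the estimator of Patra and Sen (2016) and summarize the result by $M$ numbers. They find that the method does not improve with $n$, and relate this to the estimator and to the choice of summary. This leaves open whether better features would make the pairwise fits unnecessary.

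It is well known that one sample does not identify its source without a condition such as irreducibility (Blanchard et al., 2010; Patra and Sen, 2016). That does not settle the question, because features need not estimate the source. Work on clustering directly observed distributions, such as Henderson et al. (2015) or the sample complexity bounds of Kumar et al. (2025), involves no unknown proportions. Each sample in (1) locates its source on a line, and lines can be clustered by changing the criterion (Gao et al., 2010). Here we keep the criterion and optimize over the features. We know of no earlier lower bound over all feature maps in this model, nor of features proved to make k-means succeed.

We prove two results for categorical data, under the assumptions of Section 2 and in the limit of many populations.

i) No map into $\mathbb R^M$ lets k-means resolve all sources at distance $c/M$, however large the samples are.

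ii) Locally this is the only obstruction apart from sampling noise. The best possible resolution is of order $M^{-1}+n^{-1/2}$, with no logarithmic gap.

The lower bound holds because averaging over the unknown proportion and the background gives the mean of any bounded feature half a derivative as a function of the source. This is the velocity averaging phenomenon of Golse et al. (1988). We combine it with Gaussian kernel mean embeddings (Gretton et al., 2012) and with a resilience inequality in the sense of Steinhardt et al. (2018). The construction adapts random Fourier features (Rahimi and Recht, 2007), in the way suggested by the Fourier slice theorem of tomography (Natterer, 1986). Its analysis ends with a spectral argument of the kind used by Meilă (2006).

Section 2 sets up the problem and Section 3 states the main results. Section 4 describes the construction, and Section 5 lists the restrictions. The proofs are in the Appendix.

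## 2 Mathematical background

Observations fall into $d\ge4$ categories; the mortality application of Milhaud et al. (2023) has $d=4$. We identify the probability simplex isometrically with a convex body $\mathcal P\subset\mathbb R^D$, where $D=d-1\ge3$. Its diameter is less than 2.

A population with source $F$ is generated by drawing $(G,p)$ and taking $n$ observations from $L=(1-p)G+pF$. We see $G$ and the empirical distribution $\widehat L$, which satisfies $\mathbb E|\widehat L-L|^2\le1/n$. We allow $n=\infty$, meaning $\widehat L=L$.

**(D1)** $G$ and $p$ are independent, and their law does not depend on the source. The background $G$ has a bounded density $\gamma$ on $\mathcal P$. The proportion $p$ has a bounded density $h$ on $[\delta_1,1]$, where $\delta_1>0$.

**(D2)** $\gamma$ is bounded away from zero near an interior point $o$ of $\mathcal P$.

Under **(D1)**, the identifiability assumptions (A1) and (A2) of Milhaud et al. (2023) hold almost surely, whatever the sources.

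An *encoder* is a vector $\Phi\in\mathbb R^M$ computed measurably from $(G,\widehat L)$ and independent randomness, with finite second moment under every source. It may be tuned to $n$, to the law of $(G,p)$, and to the number and separation of the sources. It may not use the other samples.

Fix $N\ge2$. From now on $F_1,\dots,F_N$ denote the distinct sources. They are *$t$-separated* if their mutual distances are at least $t$. Let $Y$ be uniform on $\{1,\dots,N\}$, and let $\Phi$ encode a population with source $F_Y$. We write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on $Y=s$. For a Borel partition $S=(S_1,\dots,S_N)$ of $\mathbb R^M$, set

$$V(S)=\sum_a\mathbb P(\Phi\in S_a)\,\big|\mathbb E[\Phi\mid\Phi\in S_a]-\mathbb E\Phi\big|^2,\qquad
\operatorname{err}(S)=\min_\sigma\mathbb P(\Phi\notin S_{\sigma(Y)}),$$

where $\sigma$ ranges over permutations. A *k-means partition* is one that attains $V^*=\max_SV(S)$. This is the usual limit of the k-means problem as $K\to\infty$ (Pollard, 1981).

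Our benchmark is the pairwise statistic

$$T_{i,j}=n\min_{p,p'\in[\delta_1,\delta_2]}\Big\|G_i+\frac{\widehat L_i-G_i}{p}-G_j-\frac{\widehat L_j-G_j}{p'}\Big\|^2,$$

where $\delta_2>1$ and $\|\cdot\|$ is the Euclidean norm of the cumulative sums. It resolves distances of order $n^{-1/2}$.

**Proposition 1.** *Assume **(D1)** and let $\varepsilon>0$. There are $\tau,C$ such that, for all finite $n$ and all $Cn^{-1/2}$-separated sources, the rule "same source if $T_{i,j}\le\tau$" is correct on each pair of populations with probability at least $1-\varepsilon$.*

## 3 The resolution of k-means

### 3.1 Main results

**Theorem 2.** *Assume **(D1)**. Fix $N\ge2$ and a ball $\Omega\subset\mathcal P$. There is $c>0$ such that, for every $M\ge1$, every $n\le\infty$, every encoder into $\mathbb R^M$ and every*

$$0<t\le c\,(M^{-1}+n^{-1/2}),$$

*there are $t$-separated sources in $\Omega$ for which every partition with $V(S)\ge V^*/2$ has $\operatorname{err}(S)>1/(10N)$.*

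**Theorem 3.** *Assume **(D1)** and **(D2)**. Fix $N\ge2$ and $\varepsilon>0$. There are $r,t_0,C>0$ such that, whenever $t\le t_0$, $M\ge C/t$ and $n\ge C/t^2$, some encoder into $\mathbb R^M$ has the following property. For all $t$-separated sources in the ball $B(o,r)$, every k-means partition has $\operatorname{err}(S)\le\varepsilon$.*

Define the *resolution* $t^*(M,n)$ as the infimum of the $t$ for which some encoder into $\mathbb R^M$ has the property of Theorem 3 with $\varepsilon=1/(10N)$. The property is vacuous for $t>2r$, so the two theorems combine as follows.

**Corollary 4.** *Assume **(D1)** and **(D2)**, and fix $N\ge2$ and a small enough $r>0$. There are $c,C>0$ such that, for all $M\ge1$ and $n\le\infty$,*

$$c\Big(\frac1M+\frac1{\sqrt n}\Big)\le t^*(M,n)\le C\Big(\frac1M+\frac1{\sqrt n}\Big).$$

### 3.2 Consequences

**Remark 5.** A decontaminated estimate $G+(\widehat L-G)/\widehat p$ has $d-1$ coordinates. By Theorem 2, k-means applied to it, or to any linear summary of it, fails at a separation that does not shrink with $n$. This holds for every one-sample estimator $\widehat p$ that gives the estimate finite variance.

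With the true $p$ in place of $\widehat p$, the estimate has mean squared error at most $1/(n\delta_1^2)$. Every source then has an optimal centre within $O(n^{-1/2})$, so these $d-1$ features have resolution $O(n^{-1/2})$. The term $1/M$ is thus the price of the unknown proportions.

**Remark 6.** Theorem 2 also applies to continuous data whose backgrounds and sources are histograms on $d$ fixed bins. The positions within bins are then independent randomness.

**Remark 7.** Few features are enough to retain the information. Take $n=\infty$, and encode a population by the orthogonal projector $P$ of $\mathbb R^d$ onto the span of $G$ and $L$. The ratio $F_s^\top PF_s/F_s^\top F_s$ is linear in $P$. It equals 1 for the true source and is almost surely smaller for the others. So $d^2$ features make the clusters linearly separable at any distance, and Theorem 2 says that k-means can nevertheless prefer another partition.

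### 3.3 Ingredients of the lower bound

The first lemma limits how fast the law of any feature can vary with the source.

**Lemma 8.** *Assume **(D1)**. Let $\Psi$ be computed from $(G,\widehat L)$ and independent randomness, with values in the unit ball of a separable Hilbert space. Its mean $\mu(F)$ under the source $F$ extends to a function on $\mathbb R^D$ such that, for all $v\in\mathbb R^D$,*

$$\int|\mu(x+v)-\mu(x)|^2dx\le C|v|,\qquad
\iint\frac{|\mu(x)-\mu(y)|^2}{|x-y|^{D+1}}\,dx\,dy\le C. \tag{2}$$

*The constant $C$ does not depend on $\Psi$ or $n$.*

The second lemma shows that k-means needs the laws to differ substantially. For $R>0$, let $\psi_R$ be the feature map of the Gaussian kernel on $\mathbb R^M$, so that $\langle\psi_R(x),\psi_R(y)\rangle=e^{-|x-y|^2/R^2}$. Put

$$Z=\Phi-\mathbb E\Phi,\qquad a_R=1-|\mathbb E_1\psi_R(\Phi)|^2,\qquad
\Delta_R=\max_s|\mathbb E_s\psi_R(\Phi)-\mathbb E_1\psi_R(\Phi)|.$$

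Thus $a_R$ measures the spread of the first cluster at scale $R$, and $\Delta_R$ measures the difference between clusters at that scale. Call the sources *recoverable* if some partition has $V(S)\ge V^*/2$ and $\operatorname{err}(S)\le1/(10N)$.

**Lemma 9.** *There is $\alpha=\alpha(N)\in(0,1/6)$ such that, if the sources are recoverable, $a_R\le2\alpha$ and $\Delta_R\le\alpha$, then*

$$0<\mathbb E|Z|\le1080\sqrt M\,R\,\Delta_R\qquad\text{and}\qquad a_R\le2160\,N\sqrt M\,\Delta_R.$$

Together, the lemmas suggest that recovery needs $t\gtrsim\Delta_R^2\gtrsim1/M$. The remaining difficulty is that the scale of the features may vary arbitrarily with the source. The second bound in (2) supplies a single $R$ that suits a fixed fraction of the sources.

## 4 Encoding strategy

If $\theta$ is orthogonal to $L-G$, then $\theta\cdot F=\theta\cdot G$ whatever the value of $p$. The Fourier feature $e^{i\omega\theta\cdot F}$ is then observable. The encoder holds a list of frequencies, reports the features that are nearly observable, and sets the others to zero. At frequencies of order $1/t$ a fraction of order $t$ is observable, so the list must have length of order $1/t$.

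Equip the unit sphere $\mathbb S\subset\mathbb R^D$ with the uniform probability measure. For $0<\kappa\le1/2$, let

$$k_\theta(u)=\pi_\kappa^{-1}\,\mathbb 1\{|\theta\cdot u|\le\kappa\},\qquad (Bf)(\theta)=\langle k_\theta,f\rangle,$$

where $\pi_\kappa\asymp\kappa$ makes $k_\theta$ a probability density on $\mathbb S$. Given directions $\theta_j\in\mathbb S$, weights $\lambda_j>0$ and frequencies $\omega_j\in\mathbb R$, write $k_j=k_{\theta_j}$ and define

$$\widetilde w=\widehat L-G+\kappa\,\Xi,\qquad U=\frac{\widetilde w}{|\widetilde w|},\qquad
\Phi_j=\sqrt{\lambda_j}\;k_j(U)\,e^{i\omega_j\theta_j\cdot G}. \tag{3}$$

Here $\Xi$ is an independent standard Gaussian vector, which smooths the lattice on which $\widehat L$ lives. Each complex coordinate counts as two features.

Let $q$ be the density of $(o-G)/|o-G|$ on $\mathbb S$. By **(D1)** and **(D2)**, there is $C_1$ with $C_1^{-1}\le q\le C_1$. For real $f\in L^2(\mathbb S)$, set

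$$Q(f)=\int_{\mathbb S}\frac{(Bf)^2}{Bq},\qquad \widehat Q(f)=\sum_j\lambda_j\langle k_j,f\rangle^2.$$

The form $Q$ governs what k-means gains by splitting a true cluster. It has a spectral gap.

**Lemma 10.** *Assume **(D1)** and **(D2)**. There is $\rho\in(0,1)$, independent of $\kappa$, such that*

$$\Big(\int f\Big)^2\le Q(f)\le(1-\rho)\int\frac{f^2}{q}+\rho\Big(\int f\Big)^2.$$

The next lemma selects the list.

**Lemma 11.** *Assume **(D1)** and **(D2)**. For each $\eta\in(0,1)$ there are $\zeta\in(0,\eta]$ and $C_\eta$ with the following property. For all small enough $t$, with $\kappa=\zeta^3t$, one can choose at most $C_\eta/t$ triples $(\theta_j,\lambda_j,\omega_j)$ with $|\omega_j|\le\zeta/\kappa$ such that, for all real $f,f'\in L^2(\mathbb S)$:*

*i) $|\widehat Q(f)-Q(f)|\le\eta\|f\|_2^2$;*

*ii) $\widehat Q(f)^{1/2}\le C\eta\,(\|f\|_2+\|f\|_1/\zeta)$;*

*iii) $\big|\sum_j\lambda_je^{i\omega_j\theta_j\cdot v}\langle k_j,f\rangle\langle k_j,f'\rangle\big|\le C\eta\|f\|_2\|f'\|_2$ whenever $t\le|v|\le2$.*

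*The constant $C$ does not depend on $\eta$ or $t$.*

Property iii) makes different clusters nearly orthogonal. Property ii) absorbs sampling noise and phase errors.

## 5 Scope of the results

The theorems concern the k-means criterion in the limit $K\to\infty$, with $d$ and $N$ fixed. Theorem 3 is local in the sources and describes the global optimum, with no guarantee for Lloyd's algorithm. The constant in Theorem 2 comes from a compactness argument and is not explicit.

Theorem 2 does not cover features learned jointly from all the samples, such as a spectral embedding of the matrix $(T_{i,j})$. Nor does it cover the Gaussian designs simulated by Milhaud et al. (2023).

## Appendix

Constants $c,C$ may depend on $d$, $N$, $o$ and the law of $(G,p)$, and in the proof of Theorem 2 also on $\Omega$. They never depend on $M,n,t,R,\eta$ or the encoder.

### A.1 Proof of Proposition 1

The points $G+(L-G)/p'$ lie on the line through $F$ with direction $F-G$, and $p'=p$ gives $F$. Replacing $L$ by $\widehat L$ moves each point by at most $|\widehat L-L|/\delta_1$. Let $X=\sqrt n(|\widehat L_i-L_i|+|\widehat L_j-L_j|)$, so that $\mathbb EX\le2$.

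For equal sources, $\sqrt{T_{i,j}}\le CX$. For sources $F\ne F'$,

$$\sqrt{T_{i,j}}\ge c\sqrt n\,\operatorname{dist}\big(F-F',\operatorname{span}(F-G_i,F'-G_j)\big)-CX.$$

The two directions are independent and have uniformly bounded densities on $\mathbb S$. Since $D\ge3$, there is $c_\varepsilon>0$ such that the distance exceeds $c_\varepsilon|F-F'|$ with probability at least $1-\varepsilon/2$. Choose $\tau$ by Markov's inequality, and then take the separation constant large. ∎

### A.2 Proof of Lemma 8

After averaging over the sample and the extra randomness, we may assume $\Psi=\psi(G,L)$. Extend $\gamma$ and $\psi$ by zero outside their domains, and put

$$\psi_w(x)=\gamma(x)\,\psi(x,x+w),\qquad \ell(a)=a^{D-2}h(1/a)\,\mathbb 1\{1\le a\le1/\delta_1\}.$$

The function $\psi_w(x)$ is bounded, and it vanishes unless $x\in\mathcal P$ and $|w|\le2$. The substitutions $w=p(F-G)$ and $a=1/p$ give

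$$\mu(F)=\iint\psi_w(F-aw)\,\ell(a)\,da\,dw.$$

This formula defines $\mu$ on all of $\mathbb R^D$. Its Fourier transform is $\widehat\mu(\xi)=\int\widehat\psi_w(\xi)\,\widehat\ell(\xi\cdot w)\,dw$. By the Cauchy–Schwarz inequality,

$$|\widehat\mu(\xi)|^2\le\int|\widehat\psi_w(\xi)|^2dw\ \int_{|w|\le2}|\widehat\ell(\xi\cdot w)|^2dw.$$

The last factor is at most $C\|\ell\|_1^2$. Integrating first in the direction of $\xi$ shows that it is also at most $C\|\ell\|_2^2/|\xi|$. Plancherel's theorem gives

$$\int(1+|\xi|)\,|\widehat\mu(\xi)|^2d\xi\le C.$$

The first bound in (2) follows from $|e^{i\xi\cdot v}-1|^2\le2|\xi||v|$. The double integral in (2) is a constant multiple of $\int|\xi||\widehat\mu(\xi)|^2d\xi$. ∎

### A.3 Proof of Lemma 9

Let $b^2$ be the supremum of $V$ over partitions with two cells. Then $b^2\le V^*$.

*Step 1: resilience.* For every random variable $\chi$ with values in $[0,1]$,

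$$|\mathbb E[Z\chi]|\le b\sqrt{\mathbb E\chi}. \tag{4}$$

Indeed, we may assume $0<\mathbb E\chi<1$. The randomized split with weights $\chi$ and $1-\chi$ has between-group variance $|\mathbb E[Z\chi]|^2/(\mathbb E\chi\,(1-\mathbb E\chi))$. Reassigning each point to the nearer centroid does not decrease this quantity, so it is at most $b^2$.

Taking $\chi=\mathbb 1\{\theta\cdot Z>0\}$ gives $\mathbb E|\theta\cdot Z|\le2b$ for each unit vector $\theta\in\mathbb R^M$. The average of $|\theta\cdot z|$ over $\theta$ is at least $|z|\sqrt{2/(\pi M)}$. Hence

$$\mathbb E|Z|\le3\sqrt M\,b. \tag{5}$$

Also $\mathbb E|Z|>0$, since for a constant encoder every partition has error $1-1/N$.

*Step 2: recovery forces a gap between means.* Let $S$ witness recoverability, with its cells labelled optimally. Each cell has probability at least $0.9/N$, so

$$\sum_s|\mathbb E[Z\,\mathbb 1\{\Phi\in S_s\}]|^2\ge0.45\,b^2/N.$$

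Apply (4) to the two parts of the symmetric difference of $\{\Phi\in S_s\}$ and $\{Y=s\}$. This gives

$$\sum_s\big|\mathbb E[Z(\mathbb 1\{\Phi\in S_s\}-\mathbb 1\{Y=s\})]\big|^2\le4b^2\operatorname{err}(S)\le0.4\,b^2/N.$$

We have $\mathbb E[Z\,\mathbb 1\{Y=s\}]=\mathbb E_sZ/N$ and $\sqrt{0.45}-\sqrt{0.4}>1/30$. By the triangle inequality,

$$\max_s|\mathbb E_sZ|\ge b/30. \tag{6}$$

*Step 3: the kernel detects this gap.* Let $\chi=e^{-|\Phi-x_0|^2/R^2}$. If $x_0$ is drawn from the first cluster, then $\mathbb E_1\chi$ has average $1-a_R$. We may therefore fix $x_0$ with $\mathbb E_1\chi\ge1-2\alpha$.

In the reproducing kernel Hilbert space, $x\mapsto e^{-|x-x_0|^2/R^2}$ has norm 1. Differentiating in $x_0$ shows that $x\mapsto\theta\cdot(x-x_0)e^{-|x-x_0|^2/R^2}$ has norm $R/\sqrt2$ for unit $\theta$. Hence, for every $s$,

$$\mathbb E_s(1-\chi)\le3\alpha,\qquad|\mathbb E_s\chi-\mathbb E\chi|\le2\Delta_R,\qquad
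\big|(\mathbb E_s-\mathbb E)[(\Phi-x_0)\chi]\big|\le2R\Delta_R.$$

Next,

$$(x_0-\mathbb E\Phi)\,\mathbb E\chi=\mathbb E[Z\chi]-\mathbb E[(\Phi-x_0)\chi].$$

Since $\mathbb E\chi\ge1/2$ and $|\Phi-x_0|\chi\le R$, (4) gives $|x_0-\mathbb E\Phi|\le2(b+R)$. It follows that

$$|\mathbb E_s[Z\chi]-\mathbb E[Z\chi]|\le6R\Delta_R+4b\Delta_R.$$

Applying (4) to $(1-\chi)\mathbb 1\{Y=s\}$ and to $1-\chi$ gives

$$|\mathbb E_s[Z(1-\chi)]|\le b\sqrt{3N\alpha},\qquad|\mathbb E[Z\chi]|=|\mathbb E[Z(1-\chi)]|\le b\sqrt{3\alpha}.$$

Combining these bounds with (6),

$$b/30\le6R\Delta_R+b\,(4\alpha+2\sqrt{3N\alpha}).$$

Choose $\alpha$ so that the last bracket is at most $1/60$. Then $b\le360R\Delta_R$, and (5) gives the first claim.

Finally, let $\Phi,\Phi'$ be independent draws from the first cluster. Since $1-e^{-x^2}\le x$ for $x\ge0$,

$$a_R=\mathbb E\big[1-e^{-|\Phi-\Phi'|^2/R^2}\big]\le\mathbb E|\Phi-\Phi'|/R\le2N\,\mathbb E|Z|/R.$$

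This gives the second claim. ∎

### A.4 Proof of Theorem 2

Let $\Omega$ have radius $r$. Let $\Omega'$ be the concentric open ball of radius $r/2$, with normalized Lebesgue measure $\nu$. By decreasing $c$, we may assume that $t$ is smaller than any prescribed constant, and in particular that $t\le r/(4N)$.

Fix $v$ with $|v|=t$. To each $F\in\Omega'$ attach the sources $F_s=F+(s-1)v$. Suppose that these are recoverable for every $F\in\Omega'$. It suffices to prove $t\ge c/\sqrt n$ and $t\ge c/M$.

*The sampling term.* Let $n<\infty$. All category probabilities are bounded below, because $p\ge\delta_1$ and the sources stay away from the boundary of $\mathcal P$. Given $(G,p)$, the Kullback–Leibler divergence between the samples under $F_s$ and $F_1$ is therefore at most $Cnt^2$. If $nt^2$ is small, Pinsker's inequality bounds all the total variation distances by $1/4$. Every partition then has accuracy at most $1/N+1/4$, contradicting recoverability.

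*The dimension term.* Regard $a_R$ and $\Delta_R$ as functions of $F$. Define

$$f_R=\min\{1,(a_R/\alpha-1)_+\}.$$

This is a Lipschitz function of $\mathbb E_1\psi_R(\Phi)$. Lemma 8, applied to $\Psi=\psi_R(\Phi)$, gives for every $R$

$$\int\Delta_R^2\,d\nu\le Ct,\qquad
\iint_{\Omega'\times\Omega'}\frac{|f_R(x)-f_R(y)|^2}{|x-y|^{D+1}}\,dx\,dy\le C. \tag{7}$$

We first find $R$ with $\int f_R\,d\nu=1/2$. This integral is continuous in $R$ and tends to 0 as $R\to\infty$. As $R\downarrow0$, the function $a_R$ increases to a limit $a_0$.

Suppose $a_0(F)\le2\alpha$. The first conclusion of Lemma 9 cannot hold with $\Delta_R\le\alpha$ for arbitrarily small $R$. Hence $\Delta_R(F)>\alpha$ for all small $R$. By Fatou's lemma and (7),

$$\nu(a_0\le2\alpha)\le Ct/\alpha^2\le1/4.$$

Thus $\lim_{R\downarrow0}\int f_R\,d\nu\ge3/4$, and the required $R$ exists.

We next claim that there is $c_1>0$ with the following property. Every $f:\Omega'\to[0,1]$ with mean $1/2$ that satisfies the second bound in (7) has $\nu(0<f<1)\ge c_1$.

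If not, take a sequence of such functions along which this measure tends to zero. The embedding $H^{1/2}(\Omega')\subset L^2(\Omega')$ is compact, so a subsequence converges almost everywhere. The limit $f$ takes values in $\{0,1\}$ and has mean $1/2$. By Fatou's lemma,

$$\iint_{\Omega'\times\Omega'}\frac{|f(x)-f(y)|}{|x-y|^{D+1}}\,dx\,dy<\infty.$$

A measurable function on a connected open set for which this integral is finite is constant (Brezis, 2002). This contradiction proves the claim.

For the chosen $R$, we therefore have $\alpha<a_R<2\alpha$ on a set of measure at least $c_1$. On that set, either $\Delta_R>\alpha$ or the second conclusion of Lemma 9 applies. In both cases $\Delta_R\ge c/\sqrt M$. The first bound in (7) now gives $t\ge c/M$. ∎

### A.5 Proof of Lemma 10

By the Funk–Hecke formula, $B$ multiplies spherical harmonics of degree $l$ by an average over $[-\kappa,\kappa]$ of the Gegenbauer polynomial $P_l$, normalized by $P_l(1)=1$. Laplace's formula reads

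$$P_l(x)=\mathbb E\big(x+i\sqrt{1-x^2}\,X\big)^l,$$

where $X$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Since $\kappa\le1/2$, the multiplier is bounded in modulus by

$$\beta_l=\mathbb E\,(1/4+3X^2/4)^{l/2}. \tag{8}$$

As $D\ge3$, we have $|X|<1$ almost surely. Hence $\beta_1<1$ and $\beta_l\downarrow0$.

Draw $u$ with density $q$, and then $\theta$ with density $k_\theta(u)$. Then $\theta$ has density $Bq$, and for $g=f/q$,

$$Q(f)=\mathbb E\big[\mathbb E[g(u)\mid\theta]^2\big].$$

The lower bound is Jensen's inequality. For the upper bound, compare with the case of uniform $u$:

$$\mathbb E\operatorname{Var}(g\mid\theta)=\min_\varphi\mathbb E\big(g(u)-\varphi(\theta)\big)^2
\ge\frac{1-\beta_1^2}{C_1}\operatorname{Var}_{\rm unif}(g)\ge\frac{1-\beta_1^2}{C_1^2}\operatorname{Var}_q(g).$$

Since $Q(f)=\mathbb Eg^2-\mathbb E\operatorname{Var}(g\mid\theta)$, we may take $\rho=(1-\beta_1^2)/C_1^2$. ∎

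### A.6 Proof of Lemma 11

We use the following theorem of Cohen et al. (2016), which extends Batson et al. (2012). Suppose finitely many vectors satisfy $\|\sum_i x_i\otimes x_i\|\le1$ and $\sum_i|x_i|^2\le s$, with $s\ge1$. For each $\epsilon\in(0,1)$ there are nonnegative weights $c_i$, of which $O(s/\epsilon^2)$ are nonzero, such that $\|\sum_i(c_i-1)x_i\otimes x_i\|\le\epsilon$.

By (8), choose $l$ with $C_1\beta_{l+1}^2\le\eta^2$. Let $\Pi$ be the projector onto the harmonics of degree at most $l$, let $m$ be its rank, and put $\zeta=\eta/m$. The addition formula gives $\|\Pi f\|_2\le\sqrt m\|f\|_1$. In particular $\|\Pi k_\theta\|_2^2\le m$.

*Directions and weights.* Partition $\mathbb S$ into $J=J(\zeta)$ cells of diameter at most $\zeta$. For each cell $E$, the operator

$$\int_E\frac{k_\theta\otimes k_\theta}{Bq(\theta)}\,d\theta$$

has norm at most $C_1$ and trace at most $C_1/\pi_\kappa$. Its integrand is norm-continuous, so we may approximate it by a Riemann sum and apply the theorem just quoted. This yields at most $C_\eta/t$ pairs $(\theta_j,\lambda_j)$ in all, such that for each cell

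$$\Big|\sum_{\theta_j\in E}\lambda_j\langle k_j,f\rangle^2-\int_E\frac{(Bf)^2}{Bq}\Big|\le\frac{\zeta^2}J\|f\|_2^2. \tag{9}$$

Summing over the cells proves i). It also gives

$$\widehat Q(f)\le C\|f\|_2^2,\qquad\widehat Q(f-\Pi f)\le2\eta^2\|f\|_2^2. \tag{10}$$

Since $\sqrt m\le\eta/\zeta$, property ii) follows by writing $f=\Pi f+(f-\Pi f)$.

We need three facts about the weights.

- Taking $f=1$ in (10) gives $\sum_j\lambda_j\le C$.
- Taking $f=k_j$ in (10) gives $\lambda_j\le C\pi_\kappa$, so $\sum_j\lambda_j^2\le C\kappa$.
- For any $v\ne0$, the directions with $|\theta_j\cdot v|<\zeta|v|$ have total weight at most $C\zeta$. Indeed, their cells lie in a band of half-width $2\zeta$, and we may take $f=1$ in (9).

*Frequencies.* Draw the $\omega_j$ independently and uniformly from $[-W,W]$, where $W=\zeta/\kappa=1/(\zeta^2t)$. On the range of $\Pi$, consider the $m\times m$ matrix

$$H(v)=\sum_j\lambda_je^{i\omega_j\theta_j\cdot v}\,(\Pi k_j)\otimes(\Pi k_j).$$

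If $|v|\ge t$ and $|\theta_j\cdot v|\ge\zeta|v|$, then $|\mathbb Ee^{i\omega_j\theta_j\cdot v}|\le1/(W\zeta t)=\zeta$. Hence $\|\mathbb EH(v)\|\le Cm\zeta=C\eta$. Hoeffding's inequality, applied to each entry, gives

$$\mathbb P\big(\|H(v)-\mathbb EH(v)\|>\eta\big)\le4m^2\exp\big(-c\eta^2/(m^4\kappa)\big).$$

The set $\{t\le|v|\le2\}$ has a $\kappa$-net with at most $(C/\kappa)^D$ points. Over a distance $\kappa$, the matrix $H$ changes by at most $CmW\kappa=C\eta$. For small $t$, a union bound therefore yields frequencies with $\|H(v)\|\le C\eta$ on the whole set.

This proves iii) for $\Pi f$ and $\Pi f'$. The remaining terms are at most $C\eta\|f\|_2\|f'\|_2$, by (10) and the Cauchy–Schwarz inequality. ∎

### A.7 Proof of Theorem 3

Fix a small $\eta$, and use the encoder (3) with the list from Lemma 11. It has at most $2C_\eta/t$ real coordinates, and we pad it with zeros. Assume $n^{-1/2}\le\zeta^2\kappa$, that is, $n\ge\zeta^{-10}t^{-2}$. Write $w=L-G$, which equals $p(F_s-G)$ under source $s$.

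*Step 1: the law of $U$.* Let $q_s$ be the density of $U$ under source $s$. If $r$ and $t_0$ are small enough in terms of $\eta$, then

$$q_s\le C,\qquad\|q_s-q\|_1\le C\zeta^2. \tag{11}$$

To prove the first bound, note that the standard Gaussian density is at most $Ce^{-2|x|}$. So the density of $\widetilde w$ at $y$ is at most

$$C\kappa^{-D}\,\mathbb E_s\big[e^{-2|y-w|/\kappa}\,e^{2|\widehat L-L|/\kappa}\big].$$

Given $(G,p)$, the second exponential has bounded mean by Hoeffding's inequality, because $1/\kappa\le\sqrt n$. The vector $w$ has a bounded density supported in $\{|w|\le2\}$. The density of $\widetilde w$ is therefore at most $Ce^{-|y|}$. Integrating along rays gives $q_s\le C$.

For the second bound we make three changes to $\widetilde w$. Replacing $\widehat L$ by $L$ costs at most $\mathbb E_s|\widehat L-L|/\kappa\le\zeta^2$ in total variation, thanks to the Gaussian term. Replacing $F_s$ by $o$ costs at most $\zeta^2$ when $r$ is small, by continuity of translations in $L^1$. Removing $\kappa\Xi$ then costs at most $\zeta^2$ when $t_0$ is small, for the same reason. What remains is $p(o-G)$, whose direction has density $q$.

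*Step 2: a quadratic inequality.* For bounded real random variables $g_1,\dots,g_N$, set

$$A(g)=\sum_s\mathbb E_s[\Phi g_s],\qquad\|g_s\|^2=\mathbb E_sg_s^2,\qquad\|g\|^2=\sum_s\|g_s\|^2.$$

We show that

$$\sum_s(\mathbb E_sg_s)^2-C\eta\|g\|^2\le|A(g)|^2\le(1-\rho+C\eta)\|g\|^2+\rho\sum_s(\mathbb E_sg_s)^2. \tag{12}$$

Put $\bar g_s(u)=\mathbb E_s[g_s\mid U=u]$ and $f_s=q_s\bar g_s$. Then $\int f_s=\mathbb E_sg_s$ and $\|f_s\|_2\le C\|g_s\|$.

First we replace $G$ by $F_s$ in the phases of (3). When $k_j(U)\ne0$, we have $|\theta_j\cdot w|\le\kappa|\widetilde w|+|\widetilde w-w|$. On this event,

$$|e^{i\omega_j\theta_j\cdot G}-e^{i\omega_j\theta_j\cdot F_s}|\le\phi:=\min\Big\{2,\ \frac{\zeta}{\kappa\delta_1}\big(\kappa|\widetilde w|+|\widetilde w-w|\big)\Big\}.$$

The variable $\phi$ does not depend on $j$, and $\mathbb E_s\phi^2\le C\zeta^2$. The replacement changes $\mathbb E_s[\Phi g_s]$ by at most $\widehat Q(f)^{1/2}$, where $f=q_s\,\mathbb E_s[|g_s|\phi\mid U=\cdot\,]$. We have $\|f\|_2\le C\|g_s\|$ and $\|f\|_1\le C\zeta\|g_s\|$. By Lemma 11 ii), the change is at most $C\eta\|g_s\|$.

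After the replacement, the $j$th coordinate of $A(g)$ is $\sqrt{\lambda_j}\sum_se^{i\omega_j\theta_j\cdot F_s}\langle k_j,f_s\rangle$. Expand its squared modulus and apply Lemma 11 iii) with $v=F_s-F_{s'}$. This gives

$$|A(g)|^2=\sum_s\widehat Q(f_s)+O(\eta)\|g\|^2.$$

Now let $f_s'=\min(q_s,q)\,\bar g_s$. By (11) and the Cauchy–Schwarz inequality,

$$\|f_s-f_s'\|_2\le C\|g_s\|,\qquad\|f_s-f_s'\|_1\le C\zeta\|g_s\|.$$

Parts ii) and i) of Lemma 11 give $\widehat Q(f_s)=Q(f_s')+O(\eta)\|g_s\|^2$. Moreover,

$$\int\frac{f_s'^2}{q}\le\|g_s\|^2,\qquad\int f_s'=\mathbb E_sg_s+O(\eta)\|g_s\|.$$

Lemma 10 now yields (12).

*Step 3: the optimal partition.* Let $S$ be a k-means partition. Omitting cells of probability zero, put

$$m_{as}=\mathbb P_s(\Phi\in S_a),\qquad m_a=\sum_sm_{as},\qquad\Gamma=\sum_{a,s}\frac{m_{as}^2}{m_a}.$$

Apply the upper bound in (12) with every $g_s$ equal to $\mathbb 1\{\Phi\in S_a\}$. Dividing by $m_a$ and summing over $a$ gives

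$$N\big(V(S)+|\mathbb E\Phi|^2\big)\le(1-\rho+C\eta)N+\rho\,\Gamma.$$

Assigning each point to the nearest of the means $\mathbb E_s\Phi$ gives at least the between-group variance of the true labels. By the optimality of $S$ and the lower bound in (12),

$$N\big(V(S)+|\mathbb E\Phi|^2\big)\ge\sum_s|\mathbb E_s\Phi|^2\ge N(1-C\eta).$$

Hence $N-\Gamma\le C\eta N/\rho$.

The pairs $(a,s)$ with $m_{as}>1/2$ and $m_{as}/m_a>1/2$ form a partial matching of cells to sources. Since $\sum_{a,s}m_{as}=N$ and $\sum_{a,s}m_{as}/m_a\le N$,

$$N-\Gamma=\sum_{a,s}m_{as}\Big(1-\frac{m_{as}}{m_a}\Big),\qquad
N-\Gamma\ge\sum_{a,s}\frac{m_{as}}{m_a}(1-m_{as}).$$

By the first relation, the pairs with $m_{as}/m_a\le1/2$ have total mass at most $2(N-\Gamma)$. By the second, so do the pairs with $m_{as}/m_a>1/2$ and $m_{as}\le1/2$. Extending the matching to a permutation, we obtain

$$\operatorname{err}(S)\le4(N-\Gamma)/N\le C\eta/\rho.$$

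Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. ∎
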